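# Gaussian Width and the Complexity of Approximate Directional Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient evaluations a deterministic method needs in order to compute an approximate directional Pareto minimum of a smooth convex problem on $\mathbb R^n$. Accuracy is measured by the residual of the directional multiplier rule, and a minimizer of the standard scalarization is assumed to lie within a known distance. When all directions are allowed and $n$ is large, the optimal residual after $k$ evaluations has order $k^{-2}$. We show that for any closed set of directions $L$ and any number of objectives one can reach $O(w(L)k^{-5/2})$, where $w(L)$ is the Gaussian width of $L$. Conversely, for every $L$, one plus the best constant in front of $k^{-5/2}$ equals $w(L)$ up to a factor $O(\log^2(2n))$. For every finite $L$ we determine the complexity at each accuracy, up to logarithmic factors, in terms of Kolmogorov widths.

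2020 *Mathematics Subject Classification.* 90C25, 90C29, 90C60, 52A40, 46B07.

*Key words and phrases.* directional minimality, approximate minima, vector optimization, oracle complexity, Gaussian width.

## 1. Introduction

A directional Pareto minimum, as introduced in [4], is compared only with the points that can be reached from it along a prescribed set $L$ of unit directions. Chelmuş [3] defined the approximate version of this notion and studied its penalization and optimality conditions. He also asked how the directional framework affects the convergence of algorithms and their a priori estimates. We answer this question for smooth convex problems on $\mathbb R^n$, in the sense of oracle complexity [13]: we consider deterministic methods and count only the evaluations of the objective and its derivative.

We measure accuracy by a residual which certifies approximate directional minimality. For one objective it is the largest rate of descent along $L$. Suppose that the gradient is $\beta$-Lipschitz and that a minimizer lies within distance $R$ of the starting point. The norm of the gradient can then be reduced to $O(\beta R/k^2)$ with $k$ evaluations [7, 15], and this order is optimal in large dimension [12]. For accelerated methods and lower bounds with several objectives, see [18, 20].

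We show that restricting the directions changes the exponent. For every closed $L$, and for any number of objectives, the residual can be reduced to

$$C\,\frac{\beta R}{k^2}\,\min\Big\{1,\frac{w(L)}{\sqrt k}\Big\}.$$

Here $w(L)$ is the Gaussian width, $C$ is absolute, and in the vector case $R$ refers to a minimizer of the standard scalarization. For instance, the largest partial derivative of a smooth convex function can be made $O(\beta R\sqrt{\log(2n)}\,k^{-5/2})$ in absolute value. The exponent $5/2$ is optimal in this example when $n$ is large compared with $k$. More generally, for every $L$ a rate $Ak^{-5/2}$ (with $\beta=R=1$) forces $w(L)\le C(1+A)\log^2(2n)$. If only a bound on the initial gap is known, the same statements hold with exponent $3/2$.

The closest line of work concerns minimization over a feasible set that is not matched to the norm in which the objective is regular. This question was raised in [5] and is treated for Lipschitz objectives in [2]. Here we deal with a stationarity measure and an arbitrary set of directions. Our method combines the center of gravity method (see [13]) with an accelerated level step in the spirit of [8]. Its potential is the Wills functional [10, 21]. Mean width and intrinsic volumes were used earlier as potentials for chasing convex bodies [1] and for contextual search [16]. The hard functions are smoothed maxima of affine functions, as in [6], and our use of $K$-convexity follows an idea of Milman and Pisier [11].

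In Section 2 we define the problem classes and prove the upper bounds. In Section 3 we prove a general lower bound and deduce the main result, Theorem 3.3. We then treat finite sets of directions and give examples. Section 4 records what remains open.

In what follows, $X=\mathbb R^n$ and $Y=\mathbb R^p$ are Euclidean spaces, $B(x,\varepsilon)$ is an open ball, $S_X$ is the unit sphere, and $d(x,A)$ is the distance to $A$, with $d(x,\emptyset)=\infty$. The letters $c,C$ denote positive absolute constants which may change from line to line. We write $G$ for a standard Gaussian vector in $X$, and $G_V$ for one in a subspace $V$. For a nonempty closed set $L\subset S_X$ we put

$$K:=\operatorname{conv}(L\cup\{0\}),\qquad s(g):=\max_{v\in K}\langle -g,v\rangle,\qquad w(L):=\mathbb E\max_{v\in K}\langle G,v\rangle .$$

The function $s$ is sublinear, $0\le s(g)\le\|g\|$, and $w(L)\ge(2\pi)^{-1/2}>1/3$. The set $\operatorname{cone}L=\{tv\mid t\ge0,\ v\in L\}$ need not be convex. We denote its closed convex hull by $D_L$.

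The space $Y$ is ordered by a pointed closed convex cone $Q$ with positive dual cone $Q^+$, and $u\in\operatorname{int}Q$ is fixed. The set $\Lambda:=\{\lambda\in Q^+\mid\langle\lambda,u\rangle=1\}$ is convex and compact.

## 2. Approximate minima and upper complexity bounds

Consider the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in X,$$

where $f:X\to Y$ is differentiable. We assume throughout that, for every $\lambda\in\Lambda$, the function $f_\lambda:=\langle\lambda,f\rangle$ is convex and has a $\beta$-Lipschitz gradient.

**Definition 2.1** ([3])**.** Let $\varepsilon,\delta>0$. A point $\bar x$ is an *$(\varepsilon,\delta,u)$-approximate Pareto directional minimum* of $f$ with respect to $L$ if no $x\in B(\bar x,\varepsilon)\cap[\bar x+\operatorname{cone}L]$ satisfies $f(x)+\delta u-f(\bar x)\in-Q$. The *weak* notion is obtained by replacing $Q$ with $\operatorname{int}Q$.

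We define the *residual* by

$$\theta_f(x):=\min_{\lambda\in\Lambda}s(\nabla f_\lambda(x)).$$

Thus, for $\eta\ge0$, the inequality $\theta_f(x)\le\eta$ means that a single multiplier $\lambda$ satisfies $-\langle\nabla f_\lambda(x),v\rangle\le\eta$ for all $v\in L$. This is the smooth form of the multiplier condition considered in [3, Theorem 3.4].

**Remark 2.2.** If $\theta_f(\bar x)\le\delta/\varepsilon$, then $\bar x$ is an $(\varepsilon,\delta,u)$-approximate Pareto directional minimum. Indeed, for the corresponding $\lambda$, convexity gives $f_\lambda(\bar x+tv)-f_\lambda(\bar x)>-\delta$ whenever $v\in L$ and $0\le t<\varepsilon$.

Conversely, let $f=hu$ with $h$ scalar, and let $\bar x$ be a weak approximate minimum. Then $-\delta\le t\langle\nabla h(\bar x),v\rangle+\beta t^2/2$ for the same $v$ and $t$. Hence $\theta_f(\bar x)\le\delta/\varepsilon+\beta\varepsilon/2$. All our hard instances have the form $hu$. Our lower bounds therefore also apply to Definition 2.1 when $\beta\varepsilon^2\le2\delta$, with $2\delta/\varepsilon$ as the target residual.

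We start from the origin and use the standard scalarization

$$F(x):=\max_{\lambda\in\Lambda}\langle\lambda,f(x)-f(0)\rangle .$$

**Definition 2.3.** Let $R,\Delta>0$.

(i) We write $f\in\mathcal R(\beta,R)$ if $F$ attains its minimum over $X$ at a point of norm at most $R$.

(ii) We write $f\in\mathcal G(\beta,\Delta)$ if $F\ge-\Delta$ on $D_L$.

A *call* at $x\in X$ returns $f(x)$ and its derivative. A *method with $k$ calls* knows $L,Q,u$ and the parameters of the class, makes $k$ successive calls by a deterministic rule, and returns a point. For $k\ge1$, let $\mathcal E_k(L)$ be the infimum, over such methods, of the worst residual of the returned point on $\mathcal R(1,1)$. Define $\mathcal E'_k(L)$ in the same way for $\mathcal G(1,1)$.

By scaling, the errors for general parameters are $\beta R\,\mathcal E_k(L)$ and $\sqrt{\beta\Delta}\,\mathcal E'_k(L)$. None of our estimates depends on $p$, $Q$ or $u$.

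Condition (i) holds, for example, if the level set $\{x\mid f(x)\in f(0)-Q\}$ lies in the closed ball of radius $R$ about the origin. Condition (ii) says that the origin is a weak $(\infty,\Delta,u)$-approximate minimum with respect to $D_L\cap S_X$.

The convex hull in (ii) cannot be omitted. Take $Q=\mathbb R^2_+$, $u=(1,1)$, $L=\{e_1,e_2\}$ and $f(x)=(x_1-2x_2,\ x_2-2x_1)$. Every point is a directional Pareto minimum, but $\theta_f\equiv1/2$. In particular, the multiplier condition need not be necessary when $\operatorname{cone}L$ is not convex.

We first consider a geometric problem. Fix $\sigma>0$. A *cutting rule* produces a point $z_1\in X$. Whenever it has produced $z_t$ and receives a nonempty closed convex set $H_t$ with $d(z_t,H_t)\ge2\sigma$, it produces a point $z_{t+1}$. Let $\tau(\sigma)$ be the least integer for which some rule guarantees

$$K\cap H_1\cap\dots\cap H_T\ne\emptyset\ \Longrightarrow\ T\le\tau(\sigma).$$

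For a nonempty compact convex set $A\subset X$, the rescaled Wills functional is

$$W(A,\sigma):=(2\pi\sigma^2)^{-n/2}\int_X e^{-d(x,A)^2/(2\sigma^2)}\,dx .$$

We use three classical facts.

- McMullen's inequality [10, 21] states that $\log W(A,\sigma)\le\sigma^{-1}\mathbb E\max_{v\in A}\langle G,v\rangle$.
- By Grünbaum's inequality (see [9]), a closed half-space containing the barycenter of a log-concave probability density has mass at least $1/e$.
- Šidák's inequality [19] states that $\mathbb P(|\xi_t|\le a_t\text{ for all }t)\ge\prod_t\mathbb P(|\xi_t|\le a_t)$ for every centered Gaussian vector $(\xi_t)$.

**Lemma 2.4.** *For every $\sigma>0$,*

$$\tau(\sigma)\le\sigma^{-2}\qquad\text{and}\qquad \tau(\sigma)\le3\log W(K,\sigma)\le 3w(L)/\sigma .$$

*Proof.* For the first bound, let $z_1=0$ and let $z_{t+1}$ be the projection of $z_t$ onto $H_t$. If $v\in K\cap H_1\cap\dots\cap H_T$, then $\|z_{t+1}-v\|^2\le\|z_t-v\|^2-4\sigma^2$ for $t\le T$. Hence $4\sigma^2T\le1$.

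For the second bound, let $\mu$ be the measure with the log-concave density

$$(2\pi\sigma^2)^{-n/2}e^{-d(x,K)^2/(2\sigma^2)}.$$

Put $P_0=X$, and let $z_t$ be the barycenter of $\mu$ restricted to $P_{t-1}$. Given $H_t$, choose a unit vector $a_t$ such that $\langle a_t,x-z_t\rangle\le-2\sigma$ on $H_t$, and set

$$P_t:=P_{t-1}\cap\{x\mid\langle a_t,x-z_t\rangle\le0\}.$$

Grünbaum's inequality gives $0<\mu(P_T)\le(1-1/e)^TW(K,\sigma)$.

Now let $v\in K\cap H_1\cap\dots\cap H_T$. Since $d(x,K)\le\|x-v\|$, the measure $\mu$ dominates the law of $v+\sigma G$. Moreover, $v+\sigma G\in P_T$ whenever $|\langle a_t,G\rangle|\le2$ for all $t\le T$. Šidák's inequality therefore gives $\mu(P_T)\ge0.95^T$. Since $0.95/(1-1/e)>3/2$, we obtain $(3/2)^T\le W(K,\sigma)$. McMullen's inequality completes the proof. □

The next lemma turns a cutting rule into an optimization procedure. Let $(\phi_\lambda)_{\lambda\in\Lambda'}$ be convex functions with $1$-Lipschitz gradients, depending affinely on $\lambda$ in a compact convex set $\Lambda'\subset Y$. Suppose that one call gives all their values and gradients at a point. Put

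$$\Phi:=\max_{\lambda\in\Lambda'}\phi_\lambda,\qquad \Phi_x(y):=\max_{\lambda\in\Lambda'}\big[\phi_\lambda(x)+\langle\nabla\phi_\lambda(x),y-x\rangle\big].$$

Then $\Phi_x$ is convex and

$$\Phi_x(y)\le\Phi(y)\le\Phi_x(y)+\tfrac12\|y-x\|^2. \tag{2.1}$$

**Lemma 2.5.** *Let $D\supset K$ be a closed convex cone. Let $y_0\in X$, $a\in\mathbb R$ and $\Gamma>0$ satisfy $\Phi(y_0)\le a+\Gamma$. Let $\sigma>0$ and an integer $m\ge1$ satisfy $\tau(\sigma)\le3m$. With at most $5m$ calls one can find either*

*(i) a point $y\in y_0+D$ with $\Phi(y)\le a+\Gamma/2$, or*

*(ii) an index $\lambda\in\Lambda'$ and an affine function $\ell\le\phi_\lambda$ such that*

$$\ell(y_0)\ge a\qquad\text{and}\qquad s(\nabla\ell)\le3\sigma\sqrt{\Gamma/m}.$$

*Proof.* Put $\alpha=1/m$ and $\rho=\sqrt{m\Gamma/8}\,/\sigma$. We keep a point $y\in y_0+D$, initially $y_0$, and the current point $z$ of an optimal cutting rule. At each step we make a call at $x:=(1-\alpha)y+\alpha(y_0+\rho z)$ and form the closed convex set

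$$H:=\{v\in D\mid\Phi_x(y_0+\rho v)\le a\}.$$

If $d(z,H)<2\sigma$, we make a *descent step*. We choose $v\in H$ with $\|v-z\|\le2\sigma$, keep $z$, and replace $y$ by

$$y^+:=(1-\alpha)y+\alpha(y_0+\rho v)\in y_0+D.$$

Since $\|y^+-x\|\le2\alpha\rho\sigma$, relation (2.1) and the convexity of $\Phi_x$ give

$$\Phi(y^+)\le(1-\alpha)\Phi(y)+\alpha a+2\alpha^2\rho^2\sigma^2=(1-\alpha)\Phi(y)+\alpha(a+\Gamma/4).$$

After $2m$ descent steps we have $\Phi(y)\le a+\Gamma/4+e^{-2}\Gamma$, and we stop with (i).

If $d(z,H)\ge2\sigma$, we make a *cutting step*. We record $H$ and keep $y$. If the recorded sets have no common point in $K$, we stop. Otherwise we pass $H$ to the rule and obtain a new $z$. The procedure stops at the latest at cutting step number $3m+1$, so it makes at most $5m$ calls in total.

Suppose that it stops at a cutting step, and let $x_1,\dots,x_T$ be the points called in the cutting steps. Since $K\subset D$, we have $\max_t\Phi_{x_t}>a$ on $y_0+\rho K$. By the minimax theorem, some convex combination $\ell$ of the linearizations defining the $\Phi_{x_t}$ satisfies $\ell\ge a$ on $y_0+\rho K$. The same combination of their indices gives $\lambda\in\Lambda'$ with $\ell\le\phi_\lambda$. Finally, $\ell(y_0)\ge a$ because $0\in K$, and

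$$\rho\,s(\nabla\ell)=\ell(y_0)-\min_{y_0+\rho K}\ell\le\Phi(y_0)-a\le\Gamma .$$

This is (ii). □

Both alternatives reduce a gap. The first does so by moving the point. The second does so by subtracting an affine function which has little effect on the residual.

**Proposition 2.6.** *Let $\beta=1$, and let $y_0\in X$ and $\Delta>0$ satisfy $F\ge F(y_0)-\Delta$ on $y_0+D_L$. For $0\le j\le J$, let $\sigma_j>0$ and integers $m_j\ge1$ satisfy $\tau(\sigma_j)\le3m_j$. With at most $2+5\sum_jm_j$ calls one can find a point $y$ such that*

$$\theta_f(y)\le6\sqrt\Delta\,\Big[(2/3)^{J/2}+\sum_{j=0}^J(2/3)^{j/2}\frac{\sigma_j}{\sqrt{m_j}}\Big]. \tag{2.2}$$

*Proof.* Two calls give $f(0)$ and $F(y_0)$. Put $\Gamma_j=3\Delta(2/3)^j$. At stage $j$ we apply Lemma 2.5 with the parameters $\Gamma_j,\sigma_j,m_j$.

At stage $0$ we take $\phi_\lambda=f_\lambda-f_\lambda(0)$ for $\lambda\in\Lambda$, together with $D=D_L$ and $a=F(y_0)-3\Delta$. Alternative (i) contradicts the hypothesis, so we obtain $\lambda$ and $\ell_0$ as in (ii). Set $h_1=\phi_\lambda-\ell_0$ and $y_1=y_0$. For $j=1$ we then have

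$$h_j\ge0\ \text{ on }X,\qquad h_j(y_j)\le\Gamma_{j-1}. \tag{2.3}$$

At stage $j\ge1$ we apply the lemma at $y_j$ to the single function $h_j$, with $D=X$ and $a=\Gamma_j/2$. This is allowed because $a+\Gamma_j=\Gamma_{j-1}$. In case (i), let $y_{j+1}$ be the point found and put $\ell_j=0$. In case (ii), let $\ell_j$ be the function found and put $y_{j+1}=y_j$. In both cases $h_{j+1}:=h_j-\ell_j$ satisfies (2.3) with $j+1$ in place of $j$.

Put $y=y_{J+1}$. A nonnegative function $h$ with $1$-Lipschitz gradient satisfies $\|\nabla h\|^2\le2h$. Since $\nabla f_\lambda(y)=\nabla h_{J+1}(y)+\sum_j\nabla\ell_j$, the sublinearity of $s$ gives

$$\theta_f(y)\le\sqrt{2\Gamma_J}+3\sum_{j=0}^J\sigma_j\sqrt{\Gamma_j/m_j}.$$

This implies (2.2). □

**Theorem 2.7.** *For every nonempty closed $L\subset S_X$ and every $k\ge1$,*

$$\mathcal E_k(L)\le\frac C{k^2}\min\Big\{1,\frac{w(L)}{\sqrt k}\Big\},\qquad \mathcal E'_k(L)\le\frac Ck\min\Big\{1,\frac{w(L)}{\sqrt k}\Big\}.$$

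*In particular, an $(\varepsilon,\delta,u)$-approximate Pareto directional minimum can be found with at most $1+C(w(L)\beta R\varepsilon/\delta)^{2/5}$ calls on $\mathcal R(\beta,R)$, and with at most $1+C(w(L)\sqrt{\beta\Delta}\,\varepsilon/\delta)^{2/3}$ calls on $\mathcal G(\beta,\Delta)$.*

*Proof.* Write $w=w(L)$ and fix an integer $m\ge1$. In Proposition 2.6 choose

$$J=\lceil8\log m\rceil,\qquad m_j=\lceil(9/10)^jm\rceil,\qquad\sigma_j=\min\{m_j^{-1/2},\,w/m_j\}.$$

Lemma 2.4 gives $\tau(\sigma_j)\le3m_j$, and the number of calls is at most $Cm$. With $\omega=\min\{m^{-1},wm^{-3/2}\}$ we have

$$\sigma_jm_j^{-1/2}\le(10/9)^{3j/2}\omega,\qquad(2/3)^{J/2}\le m^{-3/2}\le3\omega .$$

Since $(2/3)(10/9)^3<1$, relation (2.2) gives $\theta_f(y)\le C\sqrt\Delta\,\omega$. For $f\in\mathcal G(1,1)$ we take $y_0=0$ and $\Delta=1$.

For $f\in\mathcal R(1,1)$ we first run $m$ steps of Nesterov's method for max-type functions [14]. We recall the argument, writing $F_x$ for the model of $F$ in (2.1). Put $\bar y_0=\bar z_0=0$, $\alpha_i=2/(i+2)$, and

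$$x_i=(1-\alpha_i)\bar y_i+\alpha_i\bar z_i,\qquad \bar z_{i+1}=\operatorname*{argmin}_z\Big[F_{x_i}(z)+\frac{\alpha_i}2\|z-\bar z_i\|^2\Big],$$

$$\bar y_{i+1}=(1-\alpha_i)\bar y_i+\alpha_i\bar z_{i+1}.$$

Let $x^*$ be a minimizer of $F$ with $\|x^*\|\le1$. Relation (2.1) and the strong convexity of the subproblem give

$$F(\bar y_{i+1})-F(x^*)\le(1-\alpha_i)\big(F(\bar y_i)-F(x^*)\big)+\frac{\alpha_i^2}2\big(\|\bar z_i-x^*\|^2-\|\bar z_{i+1}-x^*\|^2\big).$$

Divide by $\alpha_i^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_i)\alpha_i^{-2}\le\alpha_{i-1}^{-2}$. This yields

$$F(\bar y_m)-\min F\le2/m^2. \tag{2.4}$$

We may thus take $y_0=\bar y_m$ and $\Delta=2/m^2$, which gives the residual $C\omega/m$.

Choosing $m$ proportional to $k$ proves both estimates for $k$ larger than an absolute constant. For smaller $k$ we return the origin. In $\mathcal R(1,1)$, the relation $0\in\partial F(x^*)$ gives $\nabla f_\lambda(x^*)=0$ for some $\lambda\in\Lambda$, so $\theta_f(0)\le1$. In $\mathcal G(1,1)$, put $\theta=\theta_f(0)$. The minimax theorem gives $v\in K$ with $\langle\nabla f_\lambda(0),v\rangle\le-\theta$ for all $\lambda\in\Lambda$. Hence $-1\le F(\theta v)\le-\theta^2/2$, and $\theta\le\sqrt2$.

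The last assertion follows from Remark 2.2 by scaling. □

## 3. Lower bounds and optimal rates for approximate minima

We begin with the hard functions. Fix a method with $k$ calls, put $N=k+1$, and set

$$r=\frac1{3N^{3/2}}\ \text{ for the class }\mathcal R(1,1),\qquad r=\frac1{\sqrt{3N}}\ \text{ for the class }\mathcal G(1,1).$$

For an orthonormal sequence $g=(g_1,\dots,g_j)$ with $1\le j\le N$, define

$$\varphi_g(x):=\max\Big\{-3(N+1)r^2,\ \max_{i\le j}\big[-r\langle g_i,x\rangle-3ir^2\big]\Big\},$$

$$h_g(x):=\min_y\big[\varphi_g(y)+\tfrac12\|x-y\|^2\big].$$

The Moreau envelope $h_g$ is convex and has a $1$-Lipschitz gradient. It attains its minimum $-3(N+1)r^2$ at $3Nr\sum_ig_i$, a point of norm at most $3N^{3/2}r$. Also $h_g(0)-\min h_g\le3Nr^2$. Hence $h_gu$ belongs to the class under consideration.

We associate points $x_1,x_2,\dots$ with $g$ as follows. The point $x_1$ is the first call of the method. The point $x_{i+1}$ is produced by the method when, for each $l\le i$, the call at $x_l$ is answered according to $h_{(g_1,\dots,g_l)}u$. The point $x_N$ is the output. Thus $x_i$ depends only on $g_1,\dots,g_{i-1}$. We call $g$ *adapted* if each $g_i$ is orthogonal to $x_1,\dots,x_i$.

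**Lemma 3.1.** *Let $g$ be an adapted sequence of length $N$. On $f=h_gu$ the method returns $x_N$, and*

$$\theta_f(x_N)\ge r\min_{i\le N}\langle g_i,v\rangle\qquad\text{for every }v\in K.$$

*Proof.* The function $\varphi_g$ is $r$-Lipschitz. Hence the minimum defining $h_g(x)$ is attained at a point $\hat x$ with $\|\hat x-x\|\le r$, and $\nabla h_g(x)=x-\hat x\in\partial\varphi_g(\hat x)$. The same holds for each initial segment of $g$.

The point $x_i$ is orthogonal to $g_i,\dots,g_N$. On the closed ball of radius $r$ about $x_i$, the $i$-th affine piece is therefore at least $-(3i+1)r^2$. All later pieces and the constant piece are at most $-(3i+2)r^2$ there. Consequently $h_g$ and $h_{(g_1,\dots,g_i)}$ have the same value and gradient at $x_i$, and

$$\nabla h_g(x_i)\in-r\operatorname{conv}\{g_1,\dots,g_i\}.$$

The first fact shows by induction that the method produces $x_1,\dots,x_N$. The second, with $i=N$, gives the estimate. □

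We must now find an adapted sequence whose terms all have a large scalar product with one element of $K$. Let $Z:=K-K$, and let $\|\cdot\|_Z$ be the norm on $\operatorname{span}L$ with unit ball $Z$. Since $K$ need not be symmetric, we construct two adapted sequences at the same time.

**Lemma 3.2.** *Let $V\subset\operatorname{span}L$ be a subspace of dimension $q\ge700k$, and put $M:=\mathbb E\|G_V\|_Z$. Then*

$$\mathcal E_k(L)\ge\frac c{Mk^{3/2}},\qquad\mathcal E'_k(L)\ge\frac c{Mk^{1/2}} .$$

*Proof.* Let $\mathbb P$ be the law of $G_V$, and put $\Omega_0=\{\xi\in V\mid\|\xi\|_Z\le2M\}$. Then $\mathbb P(\Omega_0)\ge1/2$. Choose Borel maps $v^1,v^2:\Omega_0\to K$ such that

$$\xi=2M\big(v^1(\xi)-v^2(\xi)\big). \tag{3.1}$$

We construct adapted sequences $g^1,g^2$ of total length $t$, and a Borel set $\Omega_t\subset\Omega_0$ with $\mathbb P(\Omega_t)\ge16^{-t}/2$, such that

$$\langle g^b_i,v^b(\xi)\rangle\ge\frac1{8M}\qquad\text{for all }\xi\in\Omega_t,\ b\in\{1,2\},\text{ and all terms }g^b_i. \tag{3.2}$$

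For $t=0$ both sequences are empty. Suppose that both have length less than $N$, so that $t\le2k$. Their terms and their associated points, including the next point of each sequence, form at most $4N$ vectors. Let $e_1,\dots,e_{q'}$ be an orthonormal basis of the subspace of $V$ orthogonal to all of them. Then $q'\ge q-4N\ge q/2$.

The events $\{|\langle e_i,\xi\rangle|\ge1/2\}$ are independent, and each has probability greater than $0.6$. By Hoeffding's inequality, the probability that fewer than half of them occur is at most

$$e^{-q'/50}\le e^{-7k}\le16^{-2k}/4\le\mathbb P(\Omega_t)/2.$$

Averaging over $i$, we find one of these events whose intersection with $\Omega_t$ has measure at least $\mathbb P(\Omega_t)/4$. By (3.1), at each point of this intersection one of the four inequalities

$$\langle\pm e_i,v^b(\xi)\rangle\ge\frac1{8M},\qquad b\in\{1,2\},$$

holds. One of the four therefore holds on a subset $\Omega_{t+1}$ of measure at least $\mathbb P(\Omega_t)/16$. We append the corresponding vector $\pm e_i$ to the corresponding sequence $g^b$. This sequence remains adapted, and (3.2) holds for $t+1$.

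Eventually one sequence $g^b$ has length $N$. Apply Lemma 3.1 with $v=v^b(\xi)$, for any $\xi$ in the last set $\Omega_t$. The residual of the output is at least $r/(8M)$. The two values of $r$ give the two estimates. □

We can now prove the main result.

**Theorem 3.3.** *For every nonempty closed set $L\subset S_X$, where $X=\mathbb R^n$,*

$$\frac{c\,w(L)}{\log^2(2n)}\ \le\ 1+\sup_{k\ge1}k^{5/2}\mathcal E_k(L)\ \le\ C\,w(L).$$

*The same inequalities hold with $k^{3/2}\mathcal E'_k(L)$ in place of $k^{5/2}\mathcal E_k(L)$.*

*Proof.* The upper bounds follow from Theorem 2.7 and $w(L)>1/3$.

For the lower bounds we construct a subspace to which Lemma 3.2 applies. We take $G$ in $\operatorname{span}L$, which does not change $w(L)$. Let $v(x)$ be a Borel choice of a maximizer of $\langle x,\cdot\rangle$ on $K$, and define a linear operator on $\operatorname{span}L$ by

$$Ax:=\mathbb E\big[\langle G,x\rangle\,v(G)\big].$$

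The smooth convex function $x\mapsto\mathbb E\max_{v\in K}\langle G+x,v\rangle$ has gradient

$$\mathbb E\,v(G+x)=\mathbb E\big[v(G)\,e^{\langle G,x\rangle-\|x\|^2/2}\big].$$

Its Hessian at the origin is therefore $A$, so $A$ is symmetric and positive semidefinite. Its eigenvalues $a_1\ge a_2\ge\dots$ are at most $1$, because $\|v(G)\|\le1$. Their sum is $\mathbb E\langle G,v(G)\rangle=w(L)$. Comparing with the harmonic series, we find an index $q$ such that

$$q\,a_q\ge\frac{w(L)}{1+\log n}. \tag{3.3}$$

If $q<700$, then $w(L)\le700(1+\log n)$ and the lower bounds are trivial. Assume that $q\ge700$.

We use Pisier's $K$-convexity estimate ([17, Theorem 2.5], combined with John's theorem). For functions of a standard Gaussian vector with values in a normed space of dimension at most $n$, it states that the projection onto the linear part has $L^2$ operator norm at most $C\log(2n)$. The linear part of $v(G)$ is $AG$, and $\|v(G)\|_Z\le1$ because $K\subset Z$. Hence

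$$\mathbb E\|AG\|_Z\le C\log(2n).$$

Let $V$ be spanned by the first $q$ eigenvectors of $A$, and let $P_V$ be the orthogonal projection onto $V$. Since $A^2-a_q^2P_V$ is positive semidefinite, $AG$ has the law of $a_qG_V$ plus an independent centered Gaussian vector. Jensen's inequality gives

$$M=\mathbb E\|G_V\|_Z\le C\log(2n)/a_q .$$

Apply Lemma 3.2 with $k=\lfloor q/700\rfloor\ge q/1400$. Both $k^{5/2}\mathcal E_k(L)$ and $k^{3/2}\mathcal E'_k(L)$ are at least $c\,q\,a_q/\log(2n)$. Relation (3.3) completes the proof. □

Theorem 3.3 concerns a supremum over $k$. For finite sets of directions we can treat each accuracy separately. Recall the Kolmogorov widths

$$d_j(L):=\min_{\dim V\le j}\ \max_{v\in L}d(v,V),$$

where $V$ ranges over linear subspaces. For $\eta>0$ put

$$\mathcal N(\eta):=\min\{k\ge1\mid\mathcal E_k(L)\le\eta\},\qquad\nu(\eta):=\min\{j\ge1\mid d_j(L)\le\eta j^{5/2}\}.$$

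**Theorem 3.4.** *For every nonempty closed $L\subset S_X$ and every $k\ge1$,*

$$\mathcal E_k(L)\ge c\,d_{700k}(L)\,k^{-5/2}. \tag{3.4}$$

*If $L$ is finite and $0<\eta\le1/2$, then*

$$c\,\nu(\eta)\le\mathcal N(\eta)\le C\,\nu(\eta)\log^2(|L|/\eta).$$

*Proof.* Put $q=700k$ and $\kappa=d_q(L)$. We may assume that $\kappa>0$. Choose $v_1,\dots,v_q\in L$ spanning a parallelepiped of maximal volume, and let $V$ be their span. By maximality, each $v_i$ is at distance at least $\kappa$ from the span of the others. The dual basis $(v_i^*)$ of $V$ therefore satisfies $\|v_i^*\|\le1/\kappa$. Since $\|v_i\|_Z\le1$,

$$\mathbb E\|G_V\|_Z\le\sum_{i=1}^q\mathbb E|\langle G_V,v_i^*\rangle|\le q/\kappa .$$

Lemma 3.2 now gives (3.4).

If $\mathcal E_k(L)\le\eta$, then (3.4) shows that $d_j(L)\le\eta j^{5/2}$ when $j$ is a sufficiently large absolute multiple of $k$. Hence $\nu(\eta)\le C\mathcal N(\eta)$.

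For the upper bound, put $j=\nu(\eta)$ and $\sigma=\eta j^{3/2}$, and let $V$ realize $d_j(L)$. The set $K$ is contained in the orthogonal product of a cube $[-1,1]^{\dim V}\subset V$ and the projection $K'$ of $K$ onto $V^\perp$. The set $K'$ is the convex hull of at most $|L|+1$ vectors of norm at most $d_j(L)\le j\sigma$. Hence

$$\mathbb E\max_{v\in K'}\langle G,v\rangle\le j\sigma\sqrt{2\log(|L|+1)}.$$

The functional $W$ is monotone under inclusion and multiplicative on orthogonal products, and $W([-1,1],\sigma)\le1+1/\sigma$. McMullen's inequality for $K'$ gives

$$\log W(K,\sigma)\le j\log(1+1/\eta)+j\sqrt{2\log(|L|+1)}.$$

Let $m$ be the ceiling of the right-hand side. Then $j\le m\le Cj\log(|L|/\eta)$, and $\tau(\sigma)\le3m$ by Lemma 2.4.

By (2.4), $100j$ calls give a point to which Proposition 2.6 applies with $\sqrt\Delta=\sqrt2/(100j)$. We use the same $\sigma$ and $m$ at all stages, and take $J=\lceil5\log(1/\eta)\rceil$. Since $\sigma/\sqrt m\le\eta j$, relation (2.2) gives

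$$\theta_f(y)\le\frac{6\sqrt2}{100j}\,(\eta+6\eta j)\le\eta .$$

The number of calls is at most $100j+2+5m(J+1)\le Cj\log^2(|L|/\eta)$. □

**Example 3.5.** Suppose that $X$ is an orthogonal sum of subspaces of dimension $b$ whose unit spheres lie in $L\cup(-L)$. Let $b\le k\le n/700$, and let $V$ be the sum of $\lceil700k/b\rceil$ of these subspaces. Then

$$\mathbb E\|G_V\|_Z\le\lceil700k/b\rceil\sqrt b\le701k/\sqrt b.$$

Lemma 3.2 and Theorem 2.7 give

$$c\sqrt b\,k^{-5/2}\le\mathcal E_k(L)\le C\,w(L)\,k^{-5/2}.$$

The same bounds hold for $\mathcal E'_k(L)$ with exponent $3/2$. We mention three cases, always in this range of $k$.

(i) For the coordinate directions $L=\{\pm e_1,\dots,\pm e_n\}$, the residual of a scalar function is $\|\nabla f(x)\|_\infty$. Here $b=1$ and $w(L)\le\sqrt{2\log(2n)}$. The optimal rate is thus $k^{-5/2}$, up to a factor $O(\sqrt{\log(2n)})$. The same rate holds for the one-sided set $\{e_1,\dots,e_n\}$.

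(ii) Let $b$ divide $n$, and let $L$ consist of the unit vectors with at most $b$ nonzero coordinates. Then $w(L)\le C\sqrt{b\log(en/b)}$. The optimal rate is $\sqrt b\,k^{-5/2}$, up to a factor $O(\sqrt{\log(en/b)})$.

(iii) Let $X$ be the space of $b\times b$ matrices with the Frobenius norm, and let $L$ consist of the unit matrices of rank one. The residual of a scalar function is the spectral norm of its gradient. The rows provide the required subspaces, and $w(L)\le2\sqrt b$. Hence $\mathcal E_k(L)$ equals $\sqrt b\,k^{-5/2}$ up to absolute constants for $b\le k\le b^2/700$.

## 4. Concluding remarks

For smooth convex problems, restricting the set of directions can make approximate minima provably cheaper to compute. The rate in Theorem 2.7 improves on $k^{-2}$ once $k$ is large compared with $w(L)^2$. Theorem 3.3 shows that, up to logarithmic factors and an additive constant, no smaller quantity can replace the Gaussian width. Neither convexity of $\operatorname{cone}L$ nor symmetry of $L$ is needed.

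Our estimates count oracle calls only. The method uses barycenters of log-concave measures, whose arithmetic cost we have not analyzed, and it may evaluate $f$ outside the cone of directions. The lower bounds are proved for deterministic methods, and we have transferred them to Definition 2.1 only when $\beta\varepsilon^2\le2\delta$. It remains open to determine the order of $\mathcal E_k(L)$ for each $k$ when $L$ is an arbitrary infinite set, and to find the best logarithmic factor in Theorem 3.3.
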